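# Exponential Geodesics Between Gibbs Algorithms Are Short: A Mutual Information Bound and the Tolerance of Aggregation and Exact Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized log-linear combinations of the Gibbs algorithms of two clients trace an exponential geodesic. In this paper, the length of that geodesic in total variation is studied. For the zero-one loss, a bounded weight per data point, and clients that sample independently from a common population, the expected length is shown to be at most a constant times $I+\sqrt I$. Here $I$ is the mutual information between the model and the data, averaged along the geodesic. With $M$ models, the length is therefore $O(\log M)$ for every reference measure and every dataset size. This order is optimal, and the length can be linear in $M$ if the loss is real-valued or the populations differ. The bound extends to $K$ clients. For a uniform reference measure, it implies that aggregation and exact unlearning tolerate relative errors of order $1/\log M$ in their parameters. Finally, in the large-sample limit, all nonnegative combinations of $K$ clients are shown to concentrate on $O((\log M)^{K-1})$ models. This follows from a bound of the same order on the number of vertices of a Gaussian projection of an arbitrary $0/1$ polytope.

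## I. Introduction

Gibbs algorithms trained on separate datasets can be merged, and a dataset can be removed from them, by operating directly on the corresponding measures. Bermudez, Perlaza and Esnaola [1], building on [2], [3], show that nesting and normalized log-linear combination both assign a weight to the data of each client. Equal weights reproduce centralized training, and a zero weight gives exact unlearning. They also observe that varying the coefficients of a combination traces an exponential geodesic, which they draw across relative entropy neighborhoods of the reference measure [1, Section IV-B].

The present work asks how long this geodesic is, and whether the radii of those neighborhoods control its length. The question has an operational meaning. The guarantees in [1] require the parameters to satisfy exact equalities, and the speed of the geodesic determines what is lost when they hold only approximately. A pessimistic answer might be expected. With $n$ data points per client, a relative error $\varepsilon$ in the weights typically changes the log-odds of two models by order $\varepsilon\sqrt n$, even for statistically identical clients.

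### A. Length of Exponential Geodesics

Up to a factor of two, the length studied here is the communication barrier of parallel tempering [4]. General bounds on that quantity are square roots of relative entropies; see, for instance, [5]. For two statistically identical clients, such bounds can grow like $n^{1/4}$. Much better bounds are known when only the temperature varies [6], since the direction of motion is then the log-density itself. That argument does not apply when weight is moved from one dataset to another.

In this work, Theorem 1 bounds the expected speed in every direction by information measures, with no explicit dependence on the sample size. Theorem 2 deduces that the geodesic between two clients has expected length $O(\log M)$, and that this is optimal. Theorem 3 shows that neither the binary loss nor the common population can be dispensed with.

The proof draws on three known ideas:

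- Data-dependent fluctuations are controlled by mutual information [7].
- The pooled sample can be conditioned on, leaving only fair coins [8].
- The influences of a monotone function are first-order biases, whose squares are bounded by an entropy [9], [10]. Kane [11] uses monotonicity in a related way for intersections of half-spaces.

The new step is Lemma 1, which compares two models drawn from the same Gibbs measure and avoids the factor $\sqrt n$ of the usual bounds.

### B. Combinations of Many Clients

In the large-sample limit, the models selected by combinations of $K$ clients are vertices of a Gaussian projection of a polytope whose vertices are corners of a box. For $0/1$ polytopes in $\mathbb R^N$ and $K=2$, Black and Criado [12] bound the expected number of such vertices by $O(N)$. For larger $K$, formulas are known for particular polytopes, such as cubes [13] and those that generate random walks [14]. Related anti-concentration bounds for competing Gaussian maxima [15] deteriorate when the competitors are strongly correlated.

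In this work, Theorem 4 gives the bound $2\pi\log M$ for $K=2$, and the optimal order $(\log M)^{K-1}$ for every fixed $K$. It applies to all $0/1$ polytopes with $M$ vertices, in any dimension.

### C. Organization of the Paper

Section II fixes the model and defines the length. Section III states the main bounds, and Section IV treats the large-sample geometry. Section V draws the consequences for aggregation and unlearning, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notation

Logarithms are natural. Relative entropy is written $D(P\|Q)$, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. For $\beta>0$ and $x\ge0$, let
$$\varphi_\beta(x)\triangleq(10+16\beta)\,x+3\sqrt x .$$
This function is concave and increasing in $x$.

The following standard inequality is used for probability measures $P\ll Q$:
$$\int\Big|\log\frac{\mathrm dP}{\mathrm dQ}\Big|\,\mathrm dP\le D(P\|Q)+\sqrt{2D(P\|Q)}. \tag{1}$$
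It holds because $x\log(1/x)\le1-x$ bounds the integral of the negative part by $\mathrm{TV}(P,Q)$, to which Pinsker's inequality applies.

### B. Clients and Their Gibbs Probability Measures

Let $\mathcal M$ be a measurable set of models, finite or not, with a reference probability measure $Q$. A *population* is a list of data points $z_1,\dots,z_N$, with repetitions allowed. The loss of the model $\theta$ on $z_k$ is a measurable function $\ell_k(\theta)$. There are $K\ge2$ clients, and $X_{ik}\in\{0,1\}$ indicates whether client $i$ holds $z_k$.

**Assumption 1 (Binary loss).** Each $\ell_k$ takes values in $\{0,1\}$.

**Assumption 2 (Common population).** The entries of $X=(X_{ik})$ are independent, and $\Pr(X_{ik}=1)=\pi_k$ does not depend on $i$.

The total loss of $\theta$ on the dataset of client $i$ is $T_i(\theta)\triangleq\sum_kX_{ik}\ell_k(\theta)$, and $T=(T_1,\dots,T_K)$. For a deterministic vector $w\in\mathbb R^K$, define $P_w$ by
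$$\frac{\mathrm dP_w}{\mathrm dQ}(\theta)=\frac{\exp(-w\cdot T(\theta))}{\int\exp(-w\cdot T)\,\mathrm dQ}. \tag{2}$$

Suppose that client $i$ has $n_i$ data points, regularization factor $\lambda_i$ and coefficient $\alpha_i$. The normalized log-linear combination is then $P_w$ with $w_i=\alpha_i/(n_i\lambda_i)$, and nesting gives the same measure with $\alpha_i=1$ [1, Section V]. The local choice $\lambda_i=1/n_i$ in [1, Section VI-B] gives each data point unit weight.

Given $X$, let $\Theta$ and $\Theta'$ be independent draws from $P_w$. Define
$$I(w)\triangleq I(\Theta;X),\qquad \gamma(w)\triangleq\mathbb E\,D(P_w\|Q).$$
The second quantity is the expected radius of the relative entropy neighborhood on whose boundary $P_w$ lies. It always holds that $I(w)\le\gamma(w)$. If there are $M$ models, then $I(w)\le\log M$ for every $Q$, and $\gamma(w)\le\log M$ for uniform $Q$.

### C. Length and Speed

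**Definition 1 (Length).** For $w,w'\in\mathbb R^K$, let $v=w'-w$ and $w(s)=w+sv$. The length of the exponential geodesic from $P_w$ to $P_{w'}$ is
$$\Lambda(w,w')\triangleq\sup_{0=s_0<\dots<s_R=1}\ \sum_{r=1}^R\mathrm{TV}\big(P_{w(s_{r-1})},P_{w(s_r)}\big).$$

The density in (2) is continuously differentiable along the segment, as a curve in $L^1(Q)$. Hence $\Lambda(w,w')=\int_0^1\sigma(w(s);v)\,\mathrm ds$, where the *speed* is
$$\sigma(w;v)\triangleq\frac12\int\Big|v\cdot T-\int v\cdot T\,\mathrm dP_w\Big|\,\mathrm dP_w .$$
By Jensen's inequality,
$$\sigma(w;v)\le\tfrac12\,\mathbb E\big[\,|v\cdot(T(\Theta)-T(\Theta'))|\ \big|\ X\big]. \tag{3}$$
The integral of the right-hand side is the communication barrier of [4]. The upper bounds on $\Lambda$ below are proved through (3), so they hold for that barrier as well.

## III. Main Results

### A. Two Models Drawn from One Gibbs Measure

For two fixed models, the difference of the numbers of errors on a random dataset typically fluctuates on the scale $\sqrt n$. The next lemma shows that this scale disappears when both models are drawn from the Gibbs measure trained on that dataset.

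**Lemma 1.** *Let $\xi_1,\dots,\xi_m$ be independent Bernoulli variables with means $q_1,\dots,q_m$. Let $f_k:\mathcal M\to\{0,1\}$ be measurable, let $|t_k|\le2\beta$, and let $Q_0$ be a probability measure on $\mathcal M$. Given $\xi$, let $\Theta,\Theta'$ be independent, with density proportional to $\exp(-\sum_kt_k\xi_kf_k)$ with respect to $Q_0$. Then*
$$\mathbb E\,\Big|\sum_kt_k(\xi_k-q_k)\big(f_k(\Theta)-f_k(\Theta')\big)\Big|\le\varphi_\beta\big(I(\Theta;\xi)\big). \tag{4}$$

*Proof:* See Appendix A.

The binary loss enters through a single observation. A data point on which a model is correct favors that model against every competitor that disagrees with it, and a point on which it errs does the opposite. The effects of different competitors therefore cannot cancel. Disagreement at a data point forces the sampled model to reveal information about the presence of that point.

### B. Speed of Exponential Geodesics

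**Theorem 1.** *Under Assumptions 1 and 2, let $0<\|w\|_\infty\le\beta$ and $v\in\mathbb R^K$. Then*
$$\mathbb E\,\sigma(w;v)\le\min\Big\{\max_i\Big|\frac{v_i}{w_i}\Big|,\ \frac{5\|v\|_1}{2\|w\|_\infty}\Big\}\,\varphi_\beta(I(w))+\Big|\frac{\sum_iv_i}{\sum_iw_i}\Big|\,\varphi_\beta(\gamma(w)). \tag{5}$$
*Here $0/0=0$, and a term in which a nonzero number is divided by zero is infinite.*

*Proof:* See Appendix B.

The first entry of the minimum does not depend on the number of clients. The second remains finite when some weights vanish, as they do in unlearning. The last term accounts for a change of the total weight and is absent when weight is only transferred between clients.

### C. The Geodesic Between Two Clients

Let $K=2$ and $w_\alpha=\beta(\alpha,1-\alpha)$. The measures $P_{w_1}$ and $P_{w_0}$ are the local Gibbs algorithms of the two clients. The measure $P_{w_\alpha}$ is their normalized log-linear combination with coefficients $\alpha$ and $1-\alpha$. Write $\Lambda_\beta\triangleq\Lambda(w_0,w_1)$.

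**Theorem 2.** *Let $\beta>0$.*

*(i) Under Assumptions 1 and 2,*
$$\mathbb E\,\Lambda_\beta\le10\int_0^1\varphi_\beta(I(w_\alpha))\,\mathrm d\alpha\le10\int_0^1\varphi_\beta(\gamma(w_\alpha))\,\mathrm d\alpha .$$
*In particular, with $M$ models, $\mathbb E\,\Lambda_\beta\le10\,\varphi_\beta(\log M)$ for every population and every $Q$.*

*(ii) For every $d\ge1$, there is a sequence of populations satisfying both assumptions, with $M=2^d$ and uniform $Q$, along which $\liminf\mathbb E\,\Lambda_\beta\ge d/2$.*

*Proof:* For (i), apply (5) with $v=\beta(1,-1)$ and $\|w_\alpha\|_\infty\ge\beta/2$. For (ii), see Appendix C.

Thus, the radii of the neighborhoods crossed by the geodesic do control its length. In the example of part (ii), the relative entropy between the endpoints grows like the square root of the dataset size. The geodesic nevertheless consists of at most $d$ abrupt transitions, and is almost stationary between them.

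The bound $10\,\varphi_\beta(\log M)$ also holds when each client has a Poisson number of independent samples from one arbitrary distribution, with a common mean $n$. Indeed, there are finitely many loss patterns. Represent a pattern of probability $p$ by $m$ population points with $\pi_k=np/m$, let $m\to\infty$, and apply Fatou's lemma.

Without either assumption, the length can be exponentially larger.

**Theorem 3.** *Let $\beta>0$ and $M\ge2$.*

*(i) There is an instance with $M$ models, the absolute-error loss with values in $[0,1]$, and Assumption 2, in which $\mathbb E\,\Lambda_\beta\ge(M-1)/6$.*

*(ii) There is an instance with $M$ models, Assumption 1, and two different deterministic datasets, in which $\Lambda_\beta\ge M-3/2$ although $I(w_\alpha)=0$ for all $\alpha$.*

*Proof:* See Appendix C.

## IV. Geometric Representation for Many Clients

With $K$ clients, the geodesic is replaced by a family with $K-1$ parameters. For large datasets, the centered losses are approximately Gaussian, and the family is described by a random projection of the loss vectors.

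Call $\mathcal A\subset\mathbb R^N$ *non-obtuse* if $\langle b-a,c-a\rangle\ge0$ for all $a,b,c\in\mathcal A$. Every set of corners of a rectangular box is non-obtuse, since each coordinate contributes a nonnegative term.

**Theorem 4.** *Let $\mathcal A\subset\mathbb R^N$ be a non-obtuse set of $M\ge2$ points, and let $G$ be a $K\times N$ matrix of independent standard Gaussian variables. Let $V$ be the number of points of $\mathcal A$ that minimize $\langle G^{\mathsf T}w,\cdot\rangle$ over $\mathcal A$ for some nonzero $w\in\mathbb R^K$. Then*
$$\mathbb EV\le2\pi\log M\quad\text{if }K=2,\qquad\mathbb EV\le C_K(\log M)^{K-1}\quad\text{for all }K\ge2,$$
*where $C_K$ depends only on $K$.*

*Proof:* See Appendix D.

The number of vertices of the convex hull of $G\mathcal A$ is at most $V$. For $\mathcal A=\{0,1\}^d$, that number is $2\sum_{j<K}\binom{d-1}{j}$ [13], so the exponent $K-1$ is optimal.

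For $0/1$ polytopes, $\log M\le N\log2$, so Theorem 4 contains the $O(N)$ bound of [12, Corollary 1.4]. It can also improve on the finer bound of [12, Theorem 1.1]. For the polytope of Hamiltonian cycles on $m$ nodes, that bound is $O(m^{3/2})$, whereas Theorem 4 gives $O(m\log m)$.

**Corollary 1.** *Under Assumptions 1 and 2, let there be $M\ge2$ models with distinct loss vectors and positive $Q$-mass, and let $0<\pi_k<1$. Replace each population point by $m$ copies. Then there are data-dependent sets $\mathcal S_m\subseteq\mathcal M$ such that*
$$\limsup_{m\to\infty}\mathbb E|\mathcal S_m|\le C_K(\log M)^{K-1}$$
*and, for every $\beta>0$,*
$$\inf\{P_w(\mathcal S_m):\ w\in[0,\infty)^K,\ \|w\|_1\ge\beta\}\to1\quad\text{in probability}.$$

*Proof:* See Appendix E.

For a fixed number of clients, one short list of models therefore serves every reweighting, including every request to unlearn a proper subset of the clients.

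## V. Aggregation and Exact Machine Unlearning

Assumptions 1 and 2 are in force in this section. The supremum of $\gamma$ on the segment of weights under consideration is denoted by $\bar\gamma$. For a uniform reference measure on $M$ models, $\bar\gamma\le\log M$.

### A. Tolerance of Aggregation

Centralized training corresponds to the weights $\beta\mathbf 1=(\beta,\dots,\beta)$.

**Corollary 2.** *If $|w_i-\beta|\le\varepsilon\beta$ for all $i$, with $\varepsilon\le1/2$, then*
$$\mathbb E\,\mathrm{TV}(P_w,P_{\beta\mathbf 1})\le4\varepsilon\,\varphi_{2\beta}(\bar\gamma).$$

*Proof:* On the segment from $\beta\mathbf 1$ to $w$, all weights lie in $[\beta/2,2\beta]$. Both coefficients in (5) are therefore at most $2\varepsilon$. ∎

For fixed $\beta$ and uniform $Q$, a relative precision of order $1/\log M$ thus suffices, whatever the number of clients and the sizes of their datasets. This precision is also necessary. In the example of Theorem 2(ii), with $w=\beta(1+\varepsilon,1-\varepsilon)$, the expected distance tends to $1-(1-\arctan(\varepsilon)/\pi)^d$; see Appendix C.

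### B. Tolerance of Exact Unlearning

Both mechanisms in [1, Section VI] unlearn client $j$ by adding a negative weight to its data. Let $w^{(r)}$ give weight $r\beta$ to client $j$ and weight $\beta$ to all others. Then $r=1$ is the original algorithm and $r=0$ is exact unlearning. A relative error of size $|r|$ in the compensating weight leaves the algorithm at $w^{(r)}$.

**Corollary 3.** *For all $r\in[-1/2,1]$,*
$$\mathbb E\,\mathrm{TV}(P_{w^{(r)}},P_{w^{(0)}})\le\mathbb E\,\Lambda(w^{(0)},w^{(r)})\le5|r|\,\varphi_\beta(\bar\gamma).$$

*Proof:* On this segment, $\|v\|_1=|r|\beta$, $\|w\|_\infty=\beta$ and $\sum_iw_i\ge\beta/2$. The coefficients in (5) add up to at most $(5/2+2)|r|$. ∎

### C. Unlearning by Small Nested Steps

In [1, Section IV-C], a chain of nested Gibbs measures is measured by the sum of the relative entropies of its steps. Any partition of a geodesic is such a chain. The next lemma, which holds for every fixed dataset, converts length into a number of steps. Its construction is in the spirit of the adaptive schedules of [6].

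**Lemma 2.** *Let $\Lambda=\Lambda(w,w')$, and suppose that $v\cdot T$ takes values in an interval of length $B$. There is a partition $0=s_0<\dots<s_R=1$ with $R\le C(1+\Lambda)^2\log(2+B)$, for a universal constant $C$, such that*
$$\sum_{r=1}^R\Big[D\big(P_{w(s_r)}\|P_{w(s_{r-1})}\big)+D\big(P_{w(s_{r-1})}\|P_{w(s_r)}\big)\Big]\le1 .$$

*Proof:* See Appendix F.

For the unlearning geodesic, $B\le\beta n_j$, and the objective function of every step involves only the dataset being unlearned. Fix $\beta$ and a uniform $Q$. By Corollary 3 and Markov's inequality, $O(\log^2M\,\log(2+n_j))$ nestings suffice with probability at least $0.9$. In contrast, $R$ equal steps only divide the symmetrized relative entropy between the endpoints by $R$, and that quantity can be of order $\sqrt{n_j}$.

### D. Discussion

The results have three limitations. Assumption 2 makes the dataset sizes random, so samples of a prescribed size are not covered. The constants in Theorems 1 and 2 grow linearly with $\beta$, so these theorems do not cover exact empirical risk minimization at a finite sample size. Finally, Corollary 1 is asymptotic, and the dependence of $C_K$ on $K$ has not been optimized.

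## VI. Conclusion

The length of an exponential geodesic between Gibbs algorithms has been bounded by the information that these algorithms carry about their data. For binary losses and a common population, the worst-case expected length with $M$ models is of order $\log M$, and it can be of order $M$ once either condition is removed. Under these conditions, the exact parameter identities behind aggregation and unlearning need to be met only to a precision set by the complexity of the model class.

## References

[1] Y. Bermudez, S. M. Perlaza, and I. Esnaola, "A unified framework for training-dataset aggregation and exact machine unlearning via Gibbs probability measures," arXiv:2611.05544, 2026.

[2] Y. Bermudez, S. M. Perlaza, and I. Esnaola, "Decentralized machine learning with centralized performance guarantees via Gibbs algorithms," arXiv:2604.20492, 2026.

[3] Y. Bermudez, S. M. Perlaza, and I. Esnaola, "Machine unlearning for Gibbs supervised learning algorithms," arXiv:2609.29409, 2026.

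[4] S. Syed, A. Bouchard-Côté, G. Deligiannidis, and A. Doucet, "Non-reversible parallel tempering: A scalable highly parallel MCMC scheme," *J. Roy. Statist. Soc. B*, vol. 84, 2022.

[5] N. Surjanovic, S. Syed, A. Bouchard-Côté, and T. Campbell, "Parallel tempering with a variational reference," in *Proc. NeurIPS*, 2022.

[6] D. Štefankovič, S. Vempala, and E. Vigoda, "Adaptive simulated annealing: A near-optimal connection between sampling and counting," *J. ACM*, vol. 56, 2009.

[7] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *Proc. NeurIPS*, 2017.

[8] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information," in *Proc. COLT*, 2020.

[9] M. Talagrand, "How much are increasing sets positively correlated?" *Combinatorica*, vol. 16, 1996.

[10] R. Impagliazzo, C. Moore, and A. Russell, "An entropic proof of Chang's inequality," *SIAM J. Discrete Math.*, vol. 28, 2014.

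[11] D. M. Kane, "The average sensitivity of an intersection of half spaces," in *Proc. STOC*, 2014.

[12] A. E. Black and F. Criado, "Random shadows of fixed polytopes," arXiv:2406.06936, 2024.

[13] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, 1965.

[14] Z. Kabluchko, V. Vysotsky, and D. Zaporozhets, "Convex hulls of random walks: Expected number of faces and face probabilities," *Adv. Math.*, vol. 320, 2017.

[15] A. Belloni, E. X. Fang, and S. Shen, "Anti-concentration inequalities for the difference of maxima of Gaussian random vectors," arXiv:2408.13348, 2024.

[16] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[17] M. B. McCoy and J. A. Tropp, "From Steiner formulas for cones to concentration of intrinsic volumes," *Discrete Comput. Geom.*, vol. 51, 2014.

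[18] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

## Appendix A: Proof of Lemma 1

If $t_k<0$, replace $(t_k,f_k)$ by $(-t_k,1-f_k)$. This changes neither the measure nor the sum in (4). Indices with $t_k=0$ are discarded, and those with $q_k\in\{0,1\}$ are absorbed into $Q_0$. Hence, assume that $t_k>0$ and $0<q_k<1$.

Let $\mu$ be the law of $\xi$. Let $P_x$ be the law of $\Theta$ given $\xi=x$, with normalizing constant $Z(x)$, and write $I=I(\Theta;\xi)$. The law of $\xi$ given $\Theta=\theta$ is $\nu_\theta(x)=\mu(x)g_\theta(x)$, where
$$g_\theta(x)=\frac{\exp\big(-\sum_kt_kx_kf_k(\theta)\big)}{Z(x)\,b(\theta)}$$
and $b(\theta)$ makes $\nu_\theta$ a probability measure. Taking logarithms gives
$$\sum_kt_k(x_k-q_k)\big(f_k(\eta)-f_k(\theta)\big)=\log g_\theta(x)-\log g_\eta(x)+c(\theta,\eta), \tag{6}$$
where $c(\theta,\eta)=-c(\eta,\theta)$ does not depend on $x$. By (1), applied to the joint law of $(\xi,\Theta)$ and the product of its marginals,
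$$\mathbb E|\log g_\Theta(\xi)|=\mathbb E|\log g_{\Theta'}(\xi)|\le I+\sqrt{2I}. \tag{7}$$
It remains to bound $\mathbb E|c(\Theta,\Theta')|$.

*Step 1: Bounding $c$ by biases.* Define
$$m_k(\theta)=\nu_\theta(x_k=1),\qquad u_k(\theta)=|m_k(\theta)-q_k|,\qquad\delta_k(\theta)=\sum_x\nu_\theta(x)\,P_x\big(f_k\ne f_k(\theta)\big).$$
Average (6) over $x\sim\nu_\theta$. The two logarithms contribute $D(\nu_\theta\|\nu_\eta)\ge0$, so
$$c(\theta,\eta)\le\sum_kt_ku_k(\theta)\,\mathbf 1\{f_k(\eta)\ne f_k(\theta)\}.$$
The pair $(\Theta,\Theta')$ is exchangeable and $c$ is antisymmetric. Moreover, $\delta_k(\theta)$ is the probability that $f_k(\Theta')\ne f_k(\theta)$ given $\Theta=\theta$. Therefore,
$$\mathbb E|c(\Theta,\Theta')|=2\,\mathbb E\,c(\Theta,\Theta')_+\le2\,\mathbb E\sum_kt_ku_k(\Theta)\delta_k(\Theta). \tag{8}$$

*Step 2: Disagreement forces bias.* Fix $\theta$, $k$, and all coordinates of $x$ other than the $k$th. Let $x^+$ and $x^-$ be the completions with $x_k=1-f_k(\theta)$ and $x_k=f_k(\theta)$, respectively. Write $g^\pm=g_\theta(x^\pm)$ and $\Delta^\pm=P_{x^\pm}(f_k\ne f_k(\theta))$. Note that
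$$\frac1{g_\theta(x)}=b(\theta)\int\exp\Big(-\sum_jt_jx_j\big(f_j(\eta)-f_j(\theta)\big)\Big)\,\mathrm dQ_0(\eta).$$
At $x^-$, let $A$ be the contribution of the models with $f_k(\eta)=f_k(\theta)$, and let $B$ be that of the others. For either value of $f_k(\theta)$, passing to $x^+$ leaves $A$ unchanged and multiplies $B$ by $e^{-t_k}$. Thus,
$$g^-=\frac1{A+B},\qquad g^+=\frac1{A+e^{-t_k}B},\qquad\Delta^+\le\Delta^-=\frac B{A+B}.$$
It follows that
$$g^+-g^-=(1-e^{-t_k})\,g^+\Delta^-\ge(1-e^{-t_k})\max\{g^+\Delta^+,\,g^-\Delta^-\}.$$

Now average over the other coordinates under $\mu$, and put $\rho_k=q_k(1-q_k)$. The average of $g^+-g^-$ equals $u_k(\theta)/\rho_k$, and the average of the maximum is at least $\delta_k(\theta)$. Using $t\le(1+t)(1-e^{-t})$ and $\delta_k\le1$ yields
$$t_k\delta_k(\theta)\le(1+2\beta)\min\{1,\,u_k(\theta)/\rho_k\}. \tag{9}$$

*Step 3: Bias costs information.* The binary relative entropy $\mathrm{kl}(s\|q_k)$ has second derivative $1/(s(1-s))$ in $s$. Between $q_k$ and $m_k$, it holds that $s(1-s)\le\rho_k+u_k$. Hence,
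$$\mathrm{kl}(m_k\|q_k)\ge\frac{u_k^2}{2(\rho_k+u_k)}\ge\frac{u_k}4\min\{1,\,u_k/\rho_k\}. \tag{10}$$
Since $\mu$ is a product measure, $\sum_k\mathrm{kl}(m_k(\theta)\|q_k)\le D(\nu_\theta\|\mu)$, and $\mathbb E\,D(\nu_\Theta\|\mu)=I$. Inequalities (8)–(10) therefore give $\mathbb E|c(\Theta,\Theta')|\le8(1+2\beta)I$.

By (6) and (7), the left-hand side of (4) is at most $(10+16\beta)I+2\sqrt{2I}\le\varphi_\beta(I)$. ∎

## Appendix B: Proof of Theorem 1

Write $\varphi=\varphi_\beta(I(w))$ and $d_k=\ell_k(\Theta)-\ell_k(\Theta')$, and set
$$U_i=\sum_k(X_{ik}-\pi_k)d_k,\qquad\bar U=\sum_k\pi_kd_k .$$
Then
$$v\cdot(T(\Theta)-T(\Theta'))=\sum_iv_iU_i+\Big(\sum_iv_i\Big)\bar U. \tag{11}$$

Lemma 1 is applied conditionally on a function $Y$ of $X$, with the part of $w\cdot T$ determined by $Y$ absorbed into $Q_0$. The remaining variables $\xi$ satisfy $I(\Theta;\xi\mid Y)\le I(\Theta;X)$. Since $\varphi_\beta$ is concave and increasing, each application gives the bound $\varphi$ after averaging over $Y$.

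*Step 1: Conditioning on some of the clients.* For a set $J$ of clients, condition on the datasets of all the others. Lemma 1 gives
$$\mathbb E\Big|\sum_{i\in J}w_iU_i\Big|\le\varphi. \tag{12}$$
The convex function $y\mapsto\mathbb E|\sum_iy_iw_iU_i|$ attains its maximum on $[-1,1]^K$ at a sign vector, where (12) bounds it by $2\varphi$. Consequently,
$$\mathbb E\Big|\sum_iv_iU_i\Big|\le2\varphi\max_i|v_i/w_i|. \tag{13}$$

*Step 2: Conditioning on a pooled dataset.* Choose $i$ with $|w_i|=\|w\|_\infty$, and let $j\ne i$. Condition on the sums $X_{ik}+X_{jk}$ for all $k$, and on the datasets of the remaining clients. Let $S$ be the set of $k$ for which the sum equals one. By Assumption 2, the variables $X_{ik}$ with $k\in S$ are conditionally independent fair coins. Furthermore,
$$w_iX_{ik}+w_jX_{jk}=w_j+(w_i-w_j)X_{ik}\quad(k\in S),\qquad U_i-U_j=2\sum_{k\in S}\big(X_{ik}-\tfrac12\big)d_k .$$
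Lemma 1 with $t_k=w_i-w_j$ gives $|w_i-w_j|\,\mathbb E|U_i-U_j|\le2\varphi$. Combining this with (12) and $|w_i-w_j|\le2|w_i|$ gives
$$|w_i|\,\mathbb E|U_j|\le|w_j|\,\mathbb E|U_j|+|w_i-w_j|\big(\mathbb E|U_i-U_j|+\mathbb E|U_i|\big)\le5\varphi .$$
The same bound holds for $j=i$ by (12). Hence,
$$\mathbb E\Big|\sum_jv_jU_j\Big|\le5\varphi\,\|v\|_1/\|w\|_\infty. \tag{14}$$

*Step 3: The mean term.* By (2),
$$\sum_iw_iU_i+\Big(\sum_iw_i\Big)\bar U=\log\frac{\mathrm dP_w}{\mathrm dQ}(\Theta')-\log\frac{\mathrm dP_w}{\mathrm dQ}(\Theta).$$
Inequalities (1) and (12), with Jensen's inequality and $I(w)\le\gamma(w)$, give
$$\Big|\sum_iw_i\Big|\,\mathbb E|\bar U|\le2\gamma(w)+2\sqrt{2\gamma(w)}+\varphi\le2\varphi_\beta(\gamma(w)). \tag{15}$$
Substituting (13)–(15) into (11) and using (3) proves (5). ∎

## Appendix C: Proofs of Theorem 2(ii) and Theorem 3

Each instance depends on an integer $b$ that tends to infinity. The following consequence of Definition 1 is used throughout. If, at $R+1$ increasing values of $\alpha$, the measures $P_{w_\alpha}$ converge to point masses and consecutive limits differ, then $\liminf\Lambda_\beta\ge R$.

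*Theorem 2(ii).* Let $\mathcal M=\{0,1\}^d$. The population has $b$ copies of each pair $(j,y)\in\{1,\dots,d\}\times\{0,1\}$, the loss is $\mathbf 1\{\theta_j\ne y\}$, and $\pi_k=1/2$. Let $F_{ij}$ be the number of copies of $(j,1)$ minus the number of copies of $(j,0)$ held by client $i$. Under $P_{w_\alpha}$, the coordinates $\theta_j$ are independent, with log-odds $\beta(\alpha F_{1j}+(1-\alpha)F_{2j})$.

By the central limit theorem and Skorokhod's representation, it may be assumed that $F_{ij}/\sqrt{b/2}\to g_{ij}$ almost surely, where the $g_{ij}$ are independent standard Gaussian variables. For all but finitely many $\alpha$, the measure $P_{w_\alpha}$ converges to the point mass given by the signs of $\alpha g_{1j}+(1-\alpha)g_{2j}$. The $j$th sign changes if and only if $g_{1j}g_{2j}<0$, and these changes almost surely occur at distinct values of $\alpha$. Fatou's lemma gives $\liminf\mathbb E\Lambda_\beta\ge d/2$.

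In the same limit, the weights $\beta(1,1)$ and $\beta(1+\varepsilon,1-\varepsilon)$ select different values of $\theta_j$ with probability $\arctan(\varepsilon)/\pi$, independently over $j$. This gives the limit stated after Corollary 2.

*Theorem 3(i).* Let $\mathcal M=\{0,\frac1{M-1},\dots,1\}$, with loss $|\theta-y|$. The population has $b$ copies of each $y\in\{0,1\}$, and $\pi_k=1/2$. Let $F_i$ be the number of ones minus the number of zeros held by client $i$. With $\tau=\sqrt{b/2}$, take $Q(\theta)\propto\exp(-\beta\tau(\theta-\frac12)^2/2)$. Then
$$P_{w_\alpha}(\theta)\propto\exp\Big(-\frac{\beta\tau}2\Big(\theta-\frac12-\frac{\alpha F_1+(1-\alpha)F_2}\tau\Big)^2\Big).$$
As above, assume that $F_i/\tau\to g_i$ almost surely. If one of $g_1,g_2$ exceeds $1/2$ and the other is below $-1/2$, the limiting point mass visits all $M$ models. This event has probability $2\Pr(g_1>1/2)^2>1/6$, and Fatou's lemma proves the claim for large $b$.

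*Theorem 3(ii).* Let $\mathcal M=\{0,\dots,M-1\}$ with uniform $Q$. On the pattern $j\in\{1,\dots,M-1\}$, the model $\theta$ predicts the label $1$ if and only if $j\le\theta$. Client 1 holds $b(M-j)$ copies of $(j,1)$, and client 2 holds $bj$ copies of $(j,0)$. Then
$$\log\frac{P_{w_\alpha}(j)}{P_{w_\alpha}(j-1)}=\beta b(\alpha M-j).$$
For $\alpha\in(j/M,(j+1)/M)$ with $0\le j<M$, the measure therefore converges to the point mass at $j$. Thus, $\liminf\Lambda_\beta\ge M-1$. ∎

## Appendix D: Proof of Theorem 4

Appending zero coordinates does not affect $V$, so assume that $N>K$. For $a\in\mathcal A$, let
$$\mathcal C_a=\{x:\ \langle x,b-a\rangle\ge0\text{ for all }b\in\mathcal A\}.$$
Since $\mathcal A$ is non-obtuse, this cone contains every vector $b-a$, and $\sum_b(b-a)$ is an interior point. The cone is not the whole space, and hence it is not a subspace. The point $a$ is counted by $V$ if and only if the range $L$ of $G^{\mathsf T}$, a uniformly random $K$-dimensional subspace, meets $\mathcal C_a$ outside the origin.

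Let $g$ be a standard Gaussian vector. Let $h_j(a)$ be the probability that the projection of $g$ onto $\mathcal C_a$ lies in the relative interior of a face of codimension $j$. In particular, $p_a\triangleq h_0(a)=\Pr(g\in\mathcal C_a)>0$ and $\sum_ap_a=1$. Three known facts are used.

- The conic Crofton formula [16] gives $\Pr(L\cap\mathcal C_a\ne\{0\})=2(h_{K-1}(a)+h_{K-3}(a)+\cdots)$.
- The conic Steiner formula [17] gives $F_a(\varepsilon)\triangleq\Pr(\operatorname{dist}(g,\mathcal C_a)\le\varepsilon)=\sum_jh_j(a)\Pr(\chi_j\le\varepsilon)$. Here $\chi_j$ is the norm of a standard Gaussian vector in $\mathbb R^j$, and $\chi_0=0$.
- Marginals of log-concave functions are log-concave [18]. Since the distance to a convex set is convex, $F_a$ is log-concave on $[0,\infty)$.

*Step 1: The facets of one cone.* Fix $a$ and omit it from the notation. Let $e_i$ be the inward unit normal of the $i$th facet of $\mathcal C$. Let $\omega_i$ be the standard Gaussian measure of that facet within its hyperplane, so that $h_1=\frac12\sum_i\omega_i$. Put $z=\mathbb E[g\mid g\in\mathcal C]$. The divergence theorem gives
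$$p\,z=(2\pi)^{-1/2}\sum_i\omega_ie_i. \tag{16}$$

Each $e_i$ is a positive multiple of some $b-a$, and thus lies in $\mathcal C$. Therefore, $t\mapsto\Pr(g\in\mathcal C\mid\langle g,e_i\rangle=t)$ is nondecreasing, and it vanishes for $t<0$. It follows that $\langle z,e_i\rangle$ is at least the half-normal mean $\sqrt{2/\pi}$. Taking the inner product of (16) with $z$ gives $p\|z\|_2^2\ge2h_1/\pi$.

On the other hand, Jensen's inequality gives
$$e^{\|z\|_2^2}\le\mathbb E[e^{\langle z,g\rangle}\mid g\in\mathcal C]\le e^{\|z\|_2^2/2}/p,$$
so $\|z\|_2^2\le2\log(1/p)$. Hence,
$$h_1(a)\le\pi\,p_a\log(1/p_a). \tag{17}$$
For $K=2$, the Crofton formula now yields $\mathbb EV=2\sum_ah_1(a)\le2\pi\log M$.

*Step 2: Higher dimensions.* The Steiner formula gives $F_a(0)=p_a$ and $F_a'(0)=\sqrt{2/\pi}\,h_1(a)$. By log-concavity and (17),
$$F_a(\varepsilon)\le p_a\exp\big(\varepsilon F_a'(0)/p_a\big)\le p_a^{\,1-\sqrt{2\pi}\,\varepsilon}.$$
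Choose $\varepsilon$ such that $\kappa\triangleq\sqrt{2\pi}\,\varepsilon=1/(2\log M)$, which is less than one. By concavity, $\sum_ap_a^{1-\kappa}\le M^\kappa=\sqrt e$.

The Steiner formula also gives $F_a(\varepsilon)\ge\Pr(\chi_{K-1}\le\varepsilon)\sum_{j<K}h_j(a)$. For $\varepsilon\le1$, it holds that $\Pr(\chi_{K-1}\le\varepsilon)\ge c_K\varepsilon^{K-1}$ with $c_K>0$. Therefore,
$$\mathbb EV\le2\sum_a\sum_{j<K}h_j(a)\le\frac{2\sqrt e}{c_K}\big(\sqrt{8\pi}\,\log M\big)^{K-1}.\qquad∎$$

## Appendix E: Proof of Corollary 1

Let $a(\theta)=\big(\sqrt{\pi_k(1-\pi_k)}\,\ell_k(\theta)\big)_{k\le N}$. These vectors are distinct corners of a box. After replication,
$$T(\theta)=m\Big(\sum_k\pi_k\ell_k(\theta)\Big)\mathbf 1+\sqrt m\;G_m\,a(\theta),$$
where the matrix $G_m$ of standardized counts converges in law to $G$. Let $\mathcal M^\star$ be the set of minimizers of $\sum_k\pi_k\ell_k$. For $\theta\in\mathcal M^\star$, define the continuous nonnegative function
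$$H_\theta(G)=\min_{w\ge0,\ \|w\|_1=1}\ \max_{\eta\in\mathcal M^\star}\ \langle G^{\mathsf T}w,\,a(\theta)-a(\eta)\rangle ,$$
and let $\mathcal S_m=\{\theta\in\mathcal M^\star:H_\theta(G_m)\le m^{-1/4}\}$.

By the portmanteau theorem, $\limsup\mathbb E|\mathcal S_m|\le\sum_{\theta\in\mathcal M^\star}\Pr(H_\theta(G)=0)$. Theorem 4, applied to $a(\mathcal M^\star)$, bounds this sum as claimed. The case $|\mathcal M^\star|=1$ is trivial.

Now let $w\ge0$ with $\|w\|_1\ge\beta$. If $\theta\in\mathcal M^\star\setminus\mathcal S_m$, then some $\eta$ satisfies $w\cdot(T(\theta)-T(\eta))\ge\beta m^{1/4}$. With probability tending to one, the same holds for all $\theta\notin\mathcal M^\star$ and all such $w$, because the excess loss of each such $\theta$ is of order $m$ for every client. On that event,
$$P_w(\mathcal M\setminus\mathcal S_m)\le e^{-\beta m^{1/4}}\big/\min_\eta Q(\eta)$$
for all such $w$. ∎

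## Appendix F: Proof of Lemma 2

Let $S=-v\cdot T$, and let $m(s)$ be its mean under $P_{w(s)}$. If $S$ is $Q$-almost surely constant, one step suffices. Otherwise, $m$ is continuous and strictly increasing. The symmetrized relative entropy between $P_{w(s)}$ and $P_{w(s')}$ equals $(s'-s)(m(s')-m(s))$. The speed at $s$ equals both the mean of $(S-m(s))_+$ and the mean of $(m(s)-S)_+$ under $P_{w(s)}$.

Cut $[0,1]$ into at most $4\Lambda+1$ intervals, on each of which the geodesic has length at most $1/4$. Fix one of them, and let $c$ be a median of $S$ at its left endpoint. Throughout the interval, the events $\{S\ge c\}$ and $\{S\le c\}$ both have probability at least $1/4$. Hence,
$$|m(s)-c|\le4\,\sigma(w(s);v). \tag{18}$$

Let $\varepsilon=1/(4\Lambda+2)$. Cut the interval further at the points where $m(s)-c=\pm\varepsilon(1+\varepsilon)^h$, for $h=0,1,2,\dots$. Since $|m-c|\le B$ and $\Lambda\le B$, this creates $O(\varepsilon^{-1}\log(2+B))$ pieces per interval, which gives the bound on $R$.

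On each piece, the increase of $m$ is at most $2\varepsilon$ or at most $\varepsilon\min|m-c|$, where the minimum is over that piece. By (18), the sum of the symmetrized relative entropies is therefore at most
$$\int_0^1\big(2\varepsilon+4\varepsilon\,\sigma(w(s);v)\big)\,\mathrm ds=\varepsilon(2+4\Lambda)=1.\qquad∎$$
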